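\documentclass[letterpaper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

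\title{\bfseries Hadamard product of many sample covariance matrices of fixed dimension: log-normal spectra and free stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M=\bigodot_{i=1}^kX^{(i)}{X^{(i)}}^\top$, where $X^{(i)}\in\Rbb^{n\times d}$, the dimension $d$ is fixed and $k\to\infty$. The rows are independent copies of any vector $\x$ with $\E\log^2|\x|<\infty$ that lies in each nontrivial subspace $F$ with probability less than $\dim F/d$. We compute the asymptotic distribution of the logarithms of the eigenvalues at scale $\sqrt k$, both when $n/d^k\to\gamma\in(0,\infty)$ and when $\log n=Rk+o(\sqrt k)$ with $0<R<\log d$. In the second regime there is a transition when $R$ crosses a von Neumann entropy. Above it, and under a non-lattice condition, the spectrum of a diagonal rescaling of $M$ converges to a free stable law.
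\end{abstract}

\section{Introduction and main results}

Marchenko and Pastur \cite{MP} found the limiting eigenvalue distribution of the Gram matrix of $n$ independent vectors whose dimension is proportional to $n$. This limit usually depends on the vectors only through their covariance: Bai and Zhou \cite{BaiZhou} showed that concentration of quadratic forms is enough. Kernel methods then led to Gram matrices of nonlinear functions of the data, with a number of samples first linear \cite{ElK} and later polynomial \cite{DLMY} in the number of coordinates.

Hadamard products are a basic example. For independent random matrices $X^{(i)}\in\Rbb^{n\times d}$ with rows $\x_p^{(i)}$, let
\[
M=\bigodot_{i=1}^kX^{(i)}{X^{(i)}}^\top,\qquad\text{so that}\qquad
M_{pq}=\langle\W^p,\W^q\rangle,\quad \W^p=\bigotimes_{i=1}^k\x^{(i)}_p .
\]
This is the matrix of a product kernel on data with $k$ coordinates, and also the Gram matrix of $n$ random product states. Extending \cite{AB}, Benigni and Zaklani \cite{BZ} took $k$ fixed, $d\to\infty$ and $n/d^k\to\gamma$. Under bounds on covariances and fourth cumulants, they proved that the spectrum of $d^{-k}M$ converges to $\mu_{\mathrm{MP}}^\gamma\boxtimes(\mu_1\circledast\dots\circledast\mu_k)$. Here $\mu_i$ is the limiting spectrum of the covariance of the rows of $X^{(i)}$, and $\circledast$ is the classical multiplicative convolution.

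For isotropic rows the model goes back to \cite{AHH}, and $k$ has been allowed to grow: $k=o(d)$ in \cite{Lytova}, $k\asymp d$ in \cite{CYY}, and arbitrarily fast in \cite{Yuan1,Yaskov} for rows of constant norm. When the entries do not have constant modulus and $k/d\to\infty$, Yuan \cite{Yuan2} recently showed that the moments of $d^{-k}M$ diverge. As pointed out in \cite{CYY,Yuan2}, the natural regime for systems with many components is that of fixed $d$ and $k\to\infty$.

We treat this regime, for correlated rows and without any symmetry. The theorem of Bai and Zhou does not apply, because a quadratic form acting on one tensor factor has fluctuations of order one. It turns out that the covariance no longer determines the spectrum, even at exponential order.

\begin{assumption}\label{ass}
The dimension $d\geqslant2$ is fixed, and the rows $\x^{(i)}_p$ are independent copies of a fixed random vector $\x\in\Rbb^d$ such that $\E\log^2|\x|<\infty$ and
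\[
\Pb(\x\in F)<\frac{\dim F}{d}\qquad\text{for every subspace $F$ with }0<\dim F<d.
\]
\end{assumption}

The subspace condition holds for every law with a density. For $d\geqslant3$ it also holds for invertible linear images of Rademacher vectors. It is the classical condition under which the following matrix exists and is unique \cite{Tyler,DPS}.

\begin{definition}\label{def:tyler}
The Tyler matrix $\Theta$ of $\x$ is the minimizer of $\E\log\langle\x,\Theta^{-1}\x\rangle$ among positive definite matrices of determinant one. With $q_*(\x)=\langle\x,\Theta^{-1}\x\rangle$, it satisfies $\E[\x\x^\top/q_*(\x)]=\Theta/d$. We set
\[
\Phi_*=\E\log q_*(\x),\qquad \sigma_*^2=\Var\log q_*(\x),\qquad \sigma_\Theta^2=\tfrac1d\Tr\big((\log\Theta)^2\big).
\]
\end{definition}

We write $\lambda_1\geqslant\lambda_2\geqslant\dots$ for eigenvalues. The Gaussian quantile $\zeta(s)$ is defined by $\Pb(Z\geqslant\zeta(s))=s$, with $Z$ standard Gaussian. The first result is for the scaling of \cite{BZ}.

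\begin{theorem}\label{theo:prop}
Under Assumption \ref{ass}, let $k\to\infty$ with $n/d^k\to\gamma\in(0,\infty)$. Almost surely, for every $0<s<\min(1,1/\gamma)$,
\[
\frac{\log\lambda_{\lceil sn\rceil}(M)-k\Phi_*}{\sqrt k}\longrightarrow\sigma_*\,\zeta(s)+\sigma_\Theta\,\zeta(\gamma s).
\]
\end{theorem}

Since $M$ has rank at most $\min(n,d^k)$, this covers the whole bulk. For $\gamma=1$ the spectrum is log-normal, and it is the two standard deviations that add. For $\x\sim\mathcal N(0,\Sigma)$ we have $\Theta\propto\Sigma$ and $\Phi_*=\frac1d\log\det\Sigma+\E\log\chi_d^2$. Letting $k\to\infty$ formally in the formula of \cite{BZ} would give $\log d$ in place of $\E\log\chi^2_d$, and would miss the term $\sigma_*\zeta(s)$.

We next take $n$ exponentially smaller than $d^k$. For $\tau\succ0$ of trace one, let $S(\tau)=-\Tr\tau\log\tau$. Set
\[
\tau_0=\E\frac{\x\x^\top}{|\x|^2},\qquad H=S(\tau_0),\qquad
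\Phi(R)=\inf_{t\geqslant0,\ \tau\succ0,\ \Tr\tau=1}\Big\{\E\log\langle\x,\tau^{-t}\x\rangle-tR\Big\}.
\]

\begin{definition}\label{def:bal}
A pair $(t,\tau)$ with $t\geqslant0$, $\tau\succ0$ and $\Tr\tau=1$ is balanced at rate $R$ if, with $q(\x)=\langle\x,\tau^{-t}\x\rangle$,
\begin{equation}\label{eq:bal}
\E\frac{\x\x^\top}{q(\x)}=\tau^{1+t},\qquad S(\tau)\geqslant R,\qquad t\,(S(\tau)-R)=0.
\end{equation}
To such a pair we attach $\sigma^2=\Var\log q(\x)$, the diagonal matrix $D$ with entries $D_p=\prod_{i}q(\x_p^{(i)})$, and
\[
\widetilde M=a_k^{-1}D^{-1/2}MD^{-1/2},\qquad a_k=n^{-t}k^{-(1+t)/2}.
\]
\end{definition}

Let $\Delta$ be the squared distance from $\W^1$ to the span of $\W^2,\dots,\W^n$. It is the posterior variance at a new point in noiseless Gaussian process regression with the product kernel.

\begin{theorem}\label{theo:exp}
Under Assumption \ref{ass}, let $\log n=Rk+o(\sqrt k)$ with $0<R<\log d$. A pair balanced at rate $R$ exists. Any such pair attains the infimum defining $\Phi(R)$, and has $t>0$ if and only if $R>H$. Almost surely, for every $s\in(0,1)$,
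\begin{equation}\label{eq:lognormal}
\frac{\log\lambda_{\lceil sn\rceil}(M)-k\Phi(R)}{\sqrt k}\longrightarrow\sigma\,\zeta(s).
\end{equation}
If $R<H$, then $\Delta/|\W^1|^2\to1$ in probability. If $R>H$, then $\log\big(\Delta/(a_kD_1)\big)$ is tight.
\end{theorem}

Thus the sample starts to predict a new point at $n\approx e^{Hk}$, and beyond this threshold the error is known up to constant factors. For $\x\sim\mathcal N(0,\Sigma)$ in dimension two, \eqref{eq:bal} is solved by $\tau\propto\Sigma^{1/(2+t)}$. The threshold is then the entropy of $\Sigma^{1/2}/\Tr\Sigma^{1/2}$, and not that of $\Sigma/\Tr\Sigma$.

The log-normal spread in \eqref{eq:lognormal} comes from $D$. The last result identifies the spectrum that remains once it is removed.

\begin{definition}
For $\alpha\in(0,1)$, the positive free stable law $\nu_\alpha$ \cite{BP} is the probability measure on $[0,\infty)$ for which $g(s)=\int\frac{\nu_\alpha(\mathrm dx)}{x+s}$ satisfies $sg(s)+g(s)^\alpha=1$ for all $s>0$.
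\end{definition}

\begin{theorem}\label{theo:stable}
In the setting of Theorem \ref{theo:exp}, let $R>H$ and $\alpha=1/(1+t)$. Suppose that the eigenvalues of $\log\tau$ are not contained in an arithmetic progression, and let $B_k\to\infty$ be any positive sequence. There are deterministic functions $u_k:(\Rbb^d)^k\to[-B_k,B_k]$ with the following property. If $U$ is diagonal with entries $\exp u_k(\x_p^{(1)},\dots,\x^{(k)}_p)$, then the empirical eigenvalue distribution of $M'=U^{1/2}\widetilde MU^{1/2}$ converges weakly almost surely to $\nu_\alpha$. Moreover $((M'+s)^{-1})_{11}\to g(s)$ in probability for every $s>0$.
\end{theorem}

For $d\geqslant3$, every index $\alpha$ occurs with Gaussian rows. Indeed, fix $t>0$ and a diagonal $\tau$ satisfying the non-lattice condition. Let $c$ minimize $\E\log\sum_je^{c_j}Z_j^2-\sum_j\tau_jc_j$, where the $Z_j$ are independent standard Gaussians. Then $(t,\tau)$ is balanced at rate $S(\tau)$ for $x_j=\tau_j^{t/2}e^{c_j/2}Z_j$.

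The correction $u_k$ is a near-minimizer of a convex functional and is not explicit. We do not treat the lattice case of Theorem \ref{theo:stable}, which includes $d=2$, nor the extreme eigenvalues.

Some ingredients are known in other contexts. The case $R<H$ of Theorem \ref{theo:exp} is in essence the typical subspace argument of \cite{HJSWW}. For unit rows, $t^{-1}\min_\tau\E\log\langle\x,\tau^{-t}\x\rangle$ is the Petz--Augustin information of order $1+t$, and the first equation in \eqref{eq:bal} is the fixed point equation of its optimizer; see \cite{MO}. Classical stable laws arise for sums of random exponentials \cite{BBM} and for kernel density estimators with exponentially many samples \cite{BM}. Theorem \ref{theo:stable} is a spectral counterpart of these results.

The proofs replace the concentration of quadratic forms by a spectral gap for a single tensor factor (Lemma \ref{lem:gap}). The gap yields a self-consistent equation whose unknown is a function of the sample point. It also yields a small ball estimate, which drives Theorem \ref{theo:prop}, and a scale invariance, which drives Theorem \ref{theo:stable}.

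\paragraph{Notation.} All limits are as $k\to\infty$. We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $1$ for the identity. The spectral projection of $\Y$ on an interval $I$ is $\one_I(\Y)$. Constants $C$ depend only on the law of $\x$ and the balanced pair, unless a subscript says otherwise.

\section{Proof of the main results}

We begin with three elementary facts.

First, let $A$ be invertible and $\vb=A\x/|A\x|$. For a real $d\times d$ matrix $Y$,
\begin{equation}\label{eq:irr}
\text{if $\vb$ is almost surely an eigenvector of $Y$, then $Y$ is scalar.}
\end{equation}
Otherwise the eigenspaces are proper and their dimensions sum to at most $d$, so their total probability is less than one by Assumption \ref{ass}.

Second, let $\Gamma$ be the Gram matrix of $n$ independent vectors. Deleting one vector changes $\Tr\Gamma(1+\Gamma)^{-1}$ by at most one, so this trace has variance at most $n$ by the Efron--Stein inequality. Since $n$ grows exponentially in $k$, the Borel--Cantelli lemma gives
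\begin{equation}\label{eq:conc}
\tfrac1n\Tr\Gamma(1+\Gamma)^{-1}-\tfrac1n\E\Tr\Gamma(1+\Gamma)^{-1}\to0\quad\text{almost surely}.
\end{equation}

Third, let $q$ be a positive definite quadratic form and $D_p=\prod_iq(\x_p^{(i)})$. Almost surely,
\begin{equation}\label{eq:quant}
k^{-1/2}\big(\log\lambda_{\lceil sn\rceil}(D)-k\,\E\log q\big)\to(\Var\log q)^{1/2}\,\zeta(s)\quad\text{pointwise and in }L^1(0,1).
\end{equation}
Indeed, the empirical average of a Lipschitz function of $k^{-1/2}(\log D_p-k\,\E\log q)$ has variance $O(1/n)$, and its mean converges by the central limit theorem. This gives convergence in the Wasserstein distance, which implies \eqref{eq:quant}.

\paragraph{Quadratic forms in a product vector.}
Let $\vb$ be as in \eqref{eq:irr}, and put $\tau=\E\vb\vb^\top\succ0$ and $\tau_k=\tau^{\otimes k}$. Let $\V=\vb_1\otimes\dots\otimes\vb_k$ be built from independent copies $\x_1,\dots,\x_k$ of $\x$. For $J\subset\{1,\dots,k\}$, we write $\E_J$ for the average over $(\x_i)_{i\in J}$.

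\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item[(i)] Let $\kappa=\kappa(k)$ be exponentially small. For large $k$, every unit vector $\xi$ in the range of $\one_{[0,\kappa]}(\tau_k)$ satisfies $\E\langle\V,\xi\rangle^4\leqslant\kappa k^{-10}$.
\item[(ii)] Along some sequence of values of $k$, let $0\preceq Y_k\preceq1$ commute with the permutations of the tensor factors and satisfy $\Tr\tau_kY_k\geqslant\delta>0$. Then $\Pb(\langle\V,Y_k\V\rangle\leqslant k^{-1/2})\to0$.
\item[(iii)] For $f(\x_1,\dots,\x_k)\in L^2$ and $m\leqslant k$, there is a set $J$ of size $m$ such that $X=\E[(f-\E_Jf)\V\V^\top]$ satisfies $\Tr X\tau_k^{-1}X\leqslant C\frac mk\E f^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Equip the real $d\times d$ matrices with the inner product $(Y,Y')=\Tr Y\tau Y'^\top$, and let $\Lambda Y=\langle\vb,Y\vb\rangle\in L^2$. Then
\[
\E(\Lambda Y)^2\leqslant\E|Y\vb|^2=(Y,Y),
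\]
with equality only for scalar $Y$ by \eqref{eq:irr}. Diagonalizing $\Lambda^*\Lambda$ gives an orthonormal basis $(E_j)$ with $E_0=1$, such that $\Lambda E_j=\rho_j\phi_j$ for $j\leqslant r$ and $\Lambda E_j=0$ for $j>r$. The functions $\phi_j$ are bounded and orthonormal, $\rho_0=\phi_0=1$, and $0<\rho_j\leqslant\rho<1$ for $1\leqslant j\leqslant r$.

For $\jb\in\{0,\dots,r\}^k$, let $E_\jb$, $\phi_\jb$, $\rho_\jb$ be the corresponding products, and let $|\jb|$ be the number of nonzero entries. With $\tau_k$ in the inner product, every operator $Y$ on $(\Rbb^d)^{\otimes k}$ satisfies
\begin{equation}\label{eq:exp}
\langle\V,Y\V\rangle=\sum_\jb\rho_\jb\,(Y,E_\jb)\,\phi_\jb,\qquad\rho_\jb\leqslant\rho^{|\jb|}.
\end{equation}

(i) For $Y=\xi\xi^\top$ we have $(Y,Y)\leqslant\kappa$ and $|(Y,E_\jb)|\leqslant|\tau_k\xi|\,\|E_\jb\|\leqslant\kappa C^{|\jb|}$. Splitting \eqref{eq:exp} at $|\jb|=m$ gives
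\[
\E\langle\V,\xi\rangle^4\leqslant\rho^{2m}\kappa+(Ck)^m\kappa^2.
\]
Take $m=\lceil\log^2k\rceil$.

(ii) By symmetry, $(Y_k,E_\jb)$ depends only on the numbers $\ell=(\ell_1,\dots,\ell_r)$ of occurrences of $1,\dots,r$ in $\jb$. Let $P_{\ell,k}$ be the sum of the $\phi_\jb$ with these counts, normalized in $L^2$. Then
\[
\langle\V,Y_k\V\rangle=\sum_\ell\Big(\prod_j\rho_j^{\ell_j}\Big)y_{\ell,k}P_{\ell,k},\qquad\sum_\ell y_{\ell,k}^2\leqslant(Y_k,Y_k)\leqslant1,\qquad y_{0,k}\geqslant\delta.
\]
The $P_{\ell,k}$ converge jointly in law to the orthonormal Hermite polynomials $h_\ell(Z)$ of a standard Gaussian vector $Z\in\Rbb^r$ \cite{DM}. The terms with $\sum_j\ell_j>m$ have total $L^2$ norm at most $\rho^m$.

Every subsequence therefore has a further subsequence along which $y_{\ell,k}\to y_\ell$ for all $\ell$, and $\langle\V,Y_k\V\rangle$ converges in law to $\sum_\ell\prod_j\rho_j^{\ell_j}y_\ell h_\ell(Z)$. This is the image of an $L^2$ function under a Mehler kernel with all parameters less than one, so it is a real analytic function of $Z$. Its mean is at least $\delta$, so it vanishes with probability zero. The claim follows.

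(iii) We have $(E_\jb,X\tau_k^{-1})=\Tr E_\jb X$. This equals $\rho_\jb\E[f\phi_\jb]$ if the support of $\jb$ meets $J$, and all other coefficients of $X\tau_k^{-1}$ vanish. Also $(X\tau_k^{-1},X\tau_k^{-1})=\Tr X\tau_k^{-1}X$. For $J$ uniform among sets of size $m$, the mean of this quantity is at most
\[
\frac mk\sum_\jb|\jb|\,\rho^{2|\jb|}\,\E[f\phi_\jb]^2\leqslant C\frac mk\E f^2.\qedhere
\]
\end{proof}

\paragraph{A self-consistent equation.}
The next lemma is our substitute for the theorem of Bai and Zhou. It is a leave-one-out computation in the style of Girko's canonical equations \cite{Girko}, and it needs only a bound on linear forms.

\begin{lemma}\label{lem:dyson}
Let $\z,\z_1,\dots,\z_n$ be i.i.d.\ vectors, and let $\Gamma$ be the Gram matrix of $\z_1,\dots,\z_n$. Set
\[
\eps^2=n\sup_{|\xi|\leqslant1}\E\langle\z,\xi\rangle^4,\qquad G=\Big(1+\sum_{p\geqslant2}\z_p\z_p^\top\Big)^{-1},\qquad\beta(\z)=\frac1{1+\langle\z,(\E G)\z\rangle}.
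\]
Then
\begin{equation}\label{eq:dys1}
\E\big|((1+\Gamma)^{-1})_{11}-\beta(\z_1)\big|\leqslant\eps .
\end{equation}
If $|\z|^2\leqslant K$ and $n\|\E\z\z^\top\|\leqslant K$, then $\Pi=(1+n\E[\beta\z\z^\top])^{-1}$ satisfies
\begin{equation}\label{eq:dys2}
\E\big|\beta\langle\z,\Pi\z\rangle+\beta-1\big|\leqslant K/n+K^2\eps.
\end{equation}
\end{lemma}

\begin{proof}
By the Schur complement formula, $((1+\Gamma)^{-1})_{11}$ equals $\beta_1=(1+\langle\z_1,G\z_1\rangle)^{-1}$. Deleting $\z_p$, for $p\geqslant2$, adds to $G$ a matrix $\xi\xi^\top$ with $|\xi|\leqslant1$ and $\xi$ independent of $\z_1$. The Efron--Stein inequality, conditionally on $\z_1$, gives $\E\langle\z_1,(G-\E G)\z_1\rangle^2\leqslant\eps^2$. This proves \eqref{eq:dys1}.

Let $G_+=(G^{-1}+\z_1\z_1^\top)^{-1}$, so that $\z_1^\top G_+=\beta_1\z_1^\top G$. By exchangeability, $1=\E G_++n\E[\beta_1\z_1\z_1^\top G]$. Hence
\[
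1-\Pi^{-1}\E G=\E(G_+-G)+n\E\big[(\beta_1-\beta(\z_1))\z_1\z_1^\top G\big].
\]
It follows that $\|\Pi-\E G\|_1\leqslant1+nK\eps$, and so $\E|\langle\z,(\Pi-\E G)\z\rangle|\leqslant K/n+K^2\eps$. Since $\beta\langle\z,(\E G)\z\rangle=1-\beta$, we obtain \eqref{eq:dys2}.
\end{proof}

\paragraph{The scaling $n/d^k\to\gamma$.}
Here we take $\vb=\Theta^{-1/2}\x/\sqrt{q_*(\x)}$, so that $\tau=d^{-1}\cdot1$, and $D_p=\prod_iq_*(\x_p^{(i)})$. Let $V$ be the $d^k\times n$ matrix whose columns are the corresponding unit tensors $\V^p$. Then
\begin{equation}\label{eq:fact}
M=D^{1/2}V^\top\Theta^{\otimes k}VD^{1/2}.
\end{equation}
We show that $V$ puts the top eigenspaces of $D$ and of $\Theta^{\otimes k}$ in general position, so that their eigenvalues multiply in decreasing order.

\begin{proof}[Proof of Theorem \ref{theo:prop}]
Write $f_k(s)$ and $f(s)$ for the two sides of the claimed limit. The logarithm of a uniformly chosen eigenvalue of $\Theta^{\otimes k}$ is a sum of $k$ i.i.d.\ centered variables of variance $\sigma_\Theta^2$.

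\emph{Lower bound.} Fix $s$ and $\eta>0$. Let $\mathcal A$ be the event
\[
\sum_i\log q_*(\x_i)\geqslant k\Phi_*+\sqrt k(\sigma_*\zeta(s)-\eta).
\]
Let $Q$ be the spectral projection of $\log\Theta^{\otimes k}$ on $[\sqrt k(\sigma_\Theta\zeta(\gamma s)-\eta),\infty)$. By the central limit theorem, there is $\delta>0$ such that $\Pb(\mathcal A)\geqslant s+2\delta$ and $\rank Q\geqslant(s+2\delta)n$ for large $k$. This also holds if a variance vanishes.

Apply Lemma \ref{lem:dyson} to $\z=\sqrt k\,\one_{\mathcal A}Q\V$. Lemma \ref{lem:gap}(i) with $\kappa=d^{-k}$ gives $\eps\to0$. Put $Y_k=Q(\E G)Q$ and $r_k=\frac1n\E\Tr\Gamma(1+\Gamma)^{-1}$. Then
\[
r_k=1-\E\beta+o(1),\qquad nr_k\geqslant\E\Tr(1-G)=\rank Q-\Tr Y_k.
\]
Suppose that $r_k\leqslant s+\delta$ along a subsequence. Then $\Tr Y_k\geqslant\delta n$ along it. The law of $\z$ is invariant under permutations of the tensor factors, so Lemma \ref{lem:gap}(ii) applies to $Y_k$. Since $\beta=(1+k\langle\V,Y_k\V\rangle)^{-1}$ on $\mathcal A$, we get $\E[\beta\one_{\mathcal A}]\to0$. Thus $r_k\geqslant s+2\delta-o(1)$, a contradiction.

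Hence $r_k>s+\delta$ for large $k$. By \eqref{eq:conc}, almost surely $\lambda_{\lceil sn\rceil}(\Gamma)\geqslant\delta/2$ for large $k$. In \eqref{eq:fact}, bound $D$ and $\Theta^{\otimes k}$ from below by multiples of the projections given by $\mathcal A$ and $Q$. This yields
\[
\lambda_{\lceil sn\rceil}(M)\geqslant\frac{\delta}{2k}\exp\big(k\Phi_*+\sqrt k(f(s)-2\eta)\big).
\]
As $f_k$ is nonincreasing and $f$ is continuous, almost surely $\liminf f_k(s)\geqslant f(s)$ for all $s$.

\emph{Upper bound.} Horn's inequality for singular values of products \cite[Section 3.3]{HJ} gives, for $m\leqslant\min(n,d^k)$,
\[
\prod_{j\leqslant m}\lambda_j(M)\leqslant\prod_{j\leqslant m}\lambda_j(D)\,\lambda_j(\Theta^{\otimes k})\,\lambda_j(V^\top V).
\]
The last factors have product at most $\exp(\Tr V^\top V)=e^n$. By \eqref{eq:quant} and its analogue for $\Theta^{\otimes k}$, we get $\limsup\int_0^sf_k\leqslant\int_0^sf$. For $s'<s$, the lower bound and Fatou's lemma give $\liminf\int_0^{s'}f_k\geqslant\int_0^{s'}f$. Therefore
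\[
(s-s')\limsup f_k(s)\leqslant\limsup\int_{s'}^sf_k\leqslant\int_{s'}^sf,
\]
and we let $s'\uparrow s$.
\end{proof}

\paragraph{The scaling $n\approx e^{Rk}$.}
Write $\J(t,\tau)=\E\log\langle\x,\tau^{-t}\x\rangle-tR$ and $\J_0=\E\log|\x|^2$. Jensen's inequality and the positivity of relative entropy give
\begin{equation}\label{eq:jensen}
\J(t,\tau)-\J_0\geqslant t(-\Tr\tau_0\log\tau-R)\geqslant t(H-R).
\end{equation}
By \eqref{eq:irr}, the first inequality is strict when $t>0$ and $\tau$ is not scalar.

\begin{lemma}\label{lem:exist}
For $0<R<\log d$, some pair balanced at rate $R$ minimizes $\J$.
\end{lemma}

\begin{proof}
If $R\leqslant H$, take $(0,\tau_0)$. Let $R>H$. Since $\partial_t\J(0,\tau_0)=H-R<0$, the set $\{\J\leqslant\J_0-\delta\}$ is nonempty for some $\delta>0$. On this set, \eqref{eq:jensen} gives $t\geqslant\delta/R$ and $-\Tr\tau_0\log\tau\leqslant R$, so the eigenvalues of $\tau$ are bounded below. The minimality of $\Theta$ and the bound $\det\tau\leqslant d^{-d}$ give
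\[
\J(t,\tau)\geqslant\Phi_*+\tfrac1d\log\det\tau^{-t}-tR\geqslant\Phi_*+t(\log d-R),
\]
so $t$ is bounded as well. Hence $\J$ has a minimizer, and it has $t>0$.

Let $N=\E[\x\x^\top/q(\x)]$ at this minimizer. The differential of $\J$ there is that of $\Tr N\tau^{-t}-tR$ with $N$ frozen. Rotating $\tau$ shows that $N$ and $\tau$ commute. Varying the eigenvalues of $\tau$ in a common eigenbasis shows that $N$ is a multiple of $\tau^{1+t}$, and the multiple is $\Tr N\tau^{-t}=1$. Varying $t$ then gives $S(\tau)=R$.
\end{proof}

From now on $(t,\tau)$ is any balanced pair, and $\alpha=1/(1+t)$. Let $\vb=\tau^{-t/2}\x/\sqrt{q(\x)}$, so that $\E\vb\vb^\top=\tau$. Define
\[
\Y=\log(n\sqrt k\,\tau_k),\qquad\w=k^{1/4}e^{t\Y/2}\V,\qquad\T=n\E\w\w^\top=e^{(1+t)\Y}.
\]
Then $\W^p=(a_kD_p)^{1/2}\w_p$, and $\widetilde M$ is the Gram matrix of $\w_1,\dots,\w_n$. Let $\mathsf S_m$ be the random walk whose step is the logarithm of an eigenvalue of $\tau$, chosen with probability equal to that eigenvalue.

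\begin{lemma}\label{lem:be}
Suppose that $S(\tau)=R$.
\begin{enumerate}
\item[(i)] For $k/2\leqslant k'\leqslant k$ and $y\in\Rbb$, the operator $\log(n\sqrt k\,\tau^{\otimes k'})$ has at most $Cne^{-y}$ eigenvalues in $[y,y+1]$.
\item[(ii)] There is an event $\Omega$, with $\Pb(\Omega^c)$ exponentially small, on which $\sqrt k\,|\one_I(\Y)\V|^2\leqslant C(1+|I|)$ for all intervals $I$.
\item[(iii)] There are functions $0<\varphi_k\leqslant C$ of $(\x_1,\dots,\x_k)$ with $\E\log\varphi_k\geqslant-C$ such that, for each fixed bounded interval $I$, with probability tending to one,
\[
\sqrt k\,|\one_I(\Y)\V|^2\geqslant|I|\varphi_k-C.
\]
The constant $C$ does not depend on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $R<\log d$, the matrix $\tau$ is not scalar. By the Berry--Esseen theorem, $\mathsf S_{k'}$ lies in a given unit interval with probability at most $C/\sqrt k$. Each eigenvalue counted in (i) contributes at least $e^y/(n\sqrt k)$ to such a probability. This proves (i).

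Given $\V$, the measure $I\mapsto|\one_I(\Y)\V|^2$ is the law of $\log(n\sqrt k)$ plus a sum of $k$ independent bounded variables. The $i$-th of them follows the spectral measure of $\log\tau$ in $\vb_i$. Their variances are i.i.d.\ and bounded, with mean $\varsigma^2>0$ by \eqref{eq:irr}. Let $\Omega$ be the event that these variances sum to at least $k\varsigma^2/2$. Its complement is exponentially unlikely by Hoeffding's inequality.

On $\Omega$, the Berry--Esseen theorem approximates the mass of any interval by a Gaussian mass with error $C/\sqrt k$. This gives (ii). The Gaussian has variance $k(\varsigma^2+o(1))$ in probability and mean $\sqrt k(\chi_k+o(1))$, where
\[
\chi_k=k^{-1/2}\sum_i\big(\langle\vb_i,(\log\tau)\vb_i\rangle+R\big).
\]
The summands are centered because $S(\tau)=R$, so $\E\chi_k^2\leqslant C$. Thus (iii) holds with $\varphi_k=(2\pi\varsigma^2)^{-1/2}\exp(-\chi_k^2/2\varsigma^2)$.
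\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:exp}]
Let $\widetilde\Delta=\Delta/(a_kD_1)$. It is the squared distance from $\w_1$ to the span $\mathcal E$ of the other $\w_p$. For $\eta>0$,
\begin{equation}\label{eq:chain}
\E\frac{\widetilde\Delta}{\eta+\widetilde\Delta}\leqslant\frac1n\E\Tr\frac{\widetilde M}{\eta+\widetilde M}\leqslant\frac1n\Tr\frac{\T}{\eta+\T}\leqslant
\begin{cases}C\eta^{-\alpha}&\text{if }t>0,\\ \sqrt k/\eta&\text{if }t=0.\end{cases}
\end{equation}
The first inequality follows from the Schur complement formula and $\langle\w_1,(\eta+\sum_{p\geqslant2}\w_p\w_p^\top)^{-1}\w_1\rangle\geqslant\widetilde\Delta/\eta$. The second is Jensen's inequality for $\sum_p\w_p\w_p^\top$. The third follows from Lemma \ref{lem:be}(i) if $t>0$, and from $\Tr\T=n\sqrt k$ if $t=0$.

We now bound $\widetilde\Delta$ from below. Let $Q$ be a spectral projection of $\Y$, and let $P$ be the orthogonal projection on $Q\mathcal E$. Since $P$ has rank at most $n$ and is independent of $\w_1$,
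\begin{equation}\label{eq:dist}
\widetilde\Delta\geqslant|Q\w_1|^2-|P\w_1|^2,\qquad\E|P\w_1|^2\leqslant\|Q\T\|.
\end{equation}

Suppose first that $S(\tau)>R$, so that $t=0$, $\tau=\tau_0$ and $R<H$. Take $Q=\one_{(-\infty,0]}(\Y)$. The law of large numbers for $\mathsf S_k$ gives $\E|Q\V|^2\to1$. By \eqref{eq:dist}, $\Delta/|\W^1|^2=\widetilde\Delta/\sqrt k\to1$ in probability.

Suppose next that $S(\tau)=R$. Fix $\delta>0$ and take $Q=\one_{[-\ell-L,-\ell]}(\Y)$. By Lemma \ref{lem:be}(iii), we can choose $L$, independently of $\ell$, so that $|Q\w_1|^2\geqslant2e^{-t(\ell+L)}$ with probability at least $1-\delta-o(1)$. Then choose $\ell$ with $e^{-\ell}\leqslant\delta e^{-tL}$, so that $\|Q\T\|\leqslant\delta e^{-t(\ell+L)}$. By \eqref{eq:dist} and Markov's inequality, $\widetilde\Delta\geqslant e^{-t(\ell+L)}$ with probability at least $1-2\delta-o(1)$.

In both cases $\widetilde\Delta$ is bounded away from zero in probability. If $t>0$, then \eqref{eq:chain} shows that $\log\widetilde\Delta$ is tight.

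Apply \eqref{eq:chain} and \eqref{eq:conc} with $\eta=k$ and $\eta=1/k$. Almost surely, only $m=o(n)$ eigenvalues of $\widetilde M$ lie outside $[1/k,k]$. By the min-max principle,
\[
k^{-1}a_k\lambda_{j+m}(D)\leqslant\lambda_j(M)\leqslant k\,a_k\lambda_{j-m}(D),\qquad m<j\leqslant n-m.
\]
Since $\log a_k=-tRk+o(\sqrt k)$, the limit \eqref{eq:quant} gives \eqref{eq:lognormal} with $\J(t,\tau)$ in place of $\Phi(R)$.

This holds for every balanced pair, including the minimizer of Lemma \ref{lem:exist}. Hence $\J(t,\tau)=\Phi(R)$. Finally, if $t=0$, then \eqref{eq:bal} gives $R\leqslant H$. If $t>0$, then $\Phi(R)\leqslant\J_0$ and the strict form of \eqref{eq:jensen} give $R>H$.
\end{proof}

\paragraph{Scale invariance.}
We now work under the hypotheses of Theorem \ref{theo:stable}. For a bounded function $u(\x_1,\dots,\x_k)$, set
\[
\T_u=n\E[e^u\w\w^\top],\qquad\F(u)=\frac1n\log\det(1+\T_u).
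\]
Lemma \ref{lem:be}(i) gives $\F(0)\leqslant C_0$ for a constant $C_0$. By the Cauchy--Binet formula,
\[
\det(1+\T_u)=\sum_{j\geqslant0}\frac{n^j}{j!}\,\E\big[e^{u_1+\dots+u_j}\det(\langle\w_p,\w_q\rangle)_{p,q\leqslant j}\big],
\]
where $(u_p,\w_p)$ are independent copies of $(u,\w)$. Hence $\F$ is convex, and the same is true with any other vector in place of $\w$.

We need a truncation. Let $Q=\one_{[-L,L]}(\Y)$ and $\widehat\w=\one_\Omega Q\w$. Define $\F_L$ and $\widehat\F$ like $\F$, with $Q\w$ and $\widehat\w$ respectively in place of $\w$. Let $\Gamma_u$ and $\widehat\Gamma_u$ be the Gram matrices of the vectors $e^{u_p/2}\w_p$ and $e^{u_p/2}\widehat\w_p$. By Lemma \ref{lem:be}(i) and $t>0$, for each $B$,
\[
e_B(L)=\sup_k\frac1n\Tr\big[(1-Q)\log(1+e^B\T)\big]\to0\quad\text{as }L\to\infty.
\]

\begin{lemma}\label{lem:trunc}
For fixed $B$ and $L$, uniformly over bounded $u\leqslant B$,
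\begin{gather*}
\widehat\F(u)\leqslant\F_L(u)\leqslant\F(u)\leqslant\widehat\F(u)+e_B(L)+o(1),\\
\E\big|((1+\Gamma_u)^{-1})_{11}-((1+\widehat\Gamma_u)^{-1})_{11}\big|\leqslant e_B(L)+o(1).
\end{gather*}
\end{lemma}

\begin{proof}
The first two inequalities hold by monotonicity and interlacing. Fischer's determinant inequality and $\T_u\preceq e^B\T$ give $\F\leqslant\F_L+e_B(L)$. Since $\log\det(1+\cdot)$ is $1$-Lipschitz in trace norm on positive semidefinite matrices,
\[
\F_L-\widehat\F\leqslant e^{B+tL}\sqrt k\,\Pb(\Omega^c)=o(1).
\]

By exchangeability, the last claim follows from the same bound on $\frac1n\E\|(1+\Gamma_u)^{-1}-(1+\widehat\Gamma_u)^{-1}\|_1$. Write $\Gamma_u=\Gamma'+\Gamma''$ according to $Q$ and $1-Q$. With $A=(1+\Gamma')^{-1/2}\preceq1$,
\[
(1+\Gamma')^{-1}-(1+\Gamma_u)^{-1}=A\,\frac{A\Gamma''A}{1+A\Gamma''A}\,A.
\]
This matrix is positive semidefinite with trace at most $\log\det(1+\Gamma'')$. The mean of the latter is at most $ne_B(L)$ by Jensen's inequality. Finally, the resolvents of $\Gamma'$ and $\widehat\Gamma_u$ differ by a matrix of norm at most one and expected rank at most $2n\Pb(\Omega^c)$.
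\end{proof}

The next proposition is where the stable law comes from. It holds for all bounded weights, however they depend on the coordinates.

\begin{proposition}\label{prop:scale}
For every $B$, uniformly over $\|u\|_\infty\leqslant B$ and constants $|c|\leqslant B$,
\[
\F(u+c)=e^{\alpha c}\F(u)+o(1).
\]
\end{proposition}

\begin{proof}
We first make $u$ independent of $m=\lfloor k^{1/4}\rfloor$ coordinates. Take $J$ and $X$ from Lemma \ref{lem:gap}(iii) with $f=e^u$, and define $u'$ by $e^{u'}=\E_Je^u$. Then $\|u'\|_\infty\leqslant B$ and $\T_u-\T_{u'}=n\sqrt k\,e^{t\Y/2}Xe^{t\Y/2}$. Since $Q\preceq e^L(n\sqrt k\,\tau_k)^{-1}$,
\[
\|Q(\T_u-\T_{u'})Q\|_{\mathrm F}^2\leqslant C_L\,n\sqrt k\,\Tr X\tau_k^{-1}X\leqslant C_{L,B}\,n\,k^{-1/4}.
\]
As $\rank Q\leqslant C_Ln$, the trace norm of this matrix is $o(n)$. Thus $\F_L(u+c)-\F_L(u'+c)\to0$. Letting $L\to\infty$ in Lemma \ref{lem:trunc} gives $\F(u+c)-\F(u'+c)\to0$ uniformly. It remains to treat $u'$.

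Up to the order of the factors, $\T_{u'}=A\otimes(\tau^{1+t})^{\otimes m}$ with $0\preceq A\preceq e^B(n\sqrt k\,\tau^{\otimes(k-m)})^{1+t}$. Summing over the eigenvalues of the second factor gives the identity
\[
e^{-\alpha c}\F(u'+c)=\E\,\psi(\alpha c+\mathsf S_m),\qquad\psi(y)=\frac{e^{-y}}n\log\det\big(1+e^{(1+t)y}A\big).
\]
By Lemma \ref{lem:be}(i), $\psi\leqslant C_B$ on $\Rbb$. Also $-\psi\leqslant\psi'\leqslant t\psi$, so $\psi$ is uniformly Lipschitz.

The walk $\mathsf S_m$ is non-lattice. Let $\mathsf N_m$ be Gaussian with the same mean and variance. Stone's local limit theorem \cite{Stone} states that, for each $h>0$,
\[
\sup_y\big|\Pb(\mathsf S_m\in[y,y+h))-\Pb(\mathsf N_m\in[y,y+h))\big|=o(m^{-1/2}).
\]
Sum this over the intervals of length $h$ within $K\sqrt m$ of the mean, and then let $h\to0$ and $K\to\infty$. We get $\E\psi(\alpha c+\mathsf S_m)=\E\psi(\alpha c+\mathsf N_m)+o(1)$ uniformly. A bounded shift changes the law of $\mathsf N_m$ by $o(1)$ in total variation, so the right side does not depend on $c$ up to $o(1)$.
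\end{proof}

Define
\[
\mathfrak m_k(B)=\inf\{\F(u):\ \E u=0,\ \|u\|_\infty\leqslant B\}\leqslant C_0.
\]

\begin{lemma}\label{lem:coerc}
There is $c_0>0$ such that, for every $B$, we have $\mathfrak m_k(B)\geqslant c_0$ for large $k$.
\end{lemma}

\begin{proof}
Let $u$ be admissible and $|\lambda|\leqslant B$. Fix $y$, and put $Q_y=\one_{[y,y+1)}(\Y)$ and $c=-\lambda-(1+t)(y+1)$. Then
\[
\T_{u+c}\succeq e^{-(1+t)(y+1)}\,n\E[\one_{u\geqslant\lambda}\w\w^\top],
\]
and the compression of the right side by $Q_y$ has norm at most one. Since $\log(1+x)\geqslant x/2$ on $[0,1]$,
\[
\F(u+c)\geqslant\tfrac12e^{-y-1-t}\,\E\big[\one_{u\geqslant\lambda}\sqrt k\,|Q_y\V|^2\big].
\]
By Proposition \ref{prop:scale}, the left side is $e^{-\alpha\lambda-y-1}\F(u)+o(1)$. Multiply by $e^y$, average over $y=0,\dots,L-1$ and use Lemma \ref{lem:be}(iii). This gives
\[
\E[\varphi_k\one_{u\geqslant\lambda}]\leqslant2e^te^{-\alpha\lambda}\F(u)+C/L+o(1).
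\]
Since $L$ is arbitrary, the term $C/L$ can be dropped. The bound is uniform in $|\lambda|\leqslant B$, and it extends to $\lambda<-B$ by monotonicity. Integrating it, and using $\varphi_k\leqslant C$,
\[
\E[\varphi_ke^{\alpha u/2}]\leqslant\int_0^\infty C\min\big(1,\F(u)r^{-2}\big)\,\mathrm dr+o(1)=2C\sqrt{\F(u)}+o(1).
\]
By Jensen's inequality, the left side is at least $\exp(\E\log\varphi_k)\geqslant e^{-C}$. None of these constants depends on $B$.
\end{proof}

We can now prove the last theorem. The idea is that for a near-minimizer $u$ of $\F$, the solution $\beta$ of the self-consistent equation must be nearly constant, since otherwise $u+\log\beta$ would improve on $u$.

\begin{proof}[Proof of Theorem \ref{theo:stable}]
Fix $\delta\in(0,1)$ and $s_0>1$. Below, $s$ ranges over $[1/s_0,s_0]$, and all error terms are uniform in $s$.

\emph{Choice of the weight.} Let $B\geqslant0$, and let $u$ be centered with $\|u\|_\infty\leqslant B$ and $\F(u)\leqslant C_0$. Define $c$ by $e^{\alpha c}\F(u)=1/\alpha$. By Lemma \ref{lem:coerc}, $|c|\leqslant C$ for large $k$. The function $u_s=u+c-\log s$ is then bounded by $B'=B+C+\log s_0$.

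Choose $L$ with $e_{B'}(L)\leqslant\delta$, and apply Lemma \ref{lem:dyson} to $\z=e^{u_s/2}\widehat\w$. By Lemma \ref{lem:be}(ii), its hypotheses hold with $K=K(B,\delta,s_0)$. Lemma \ref{lem:gap}(i) with $\kappa=e^L/(n\sqrt k)$ gives $\eps\to0$. We obtain a function $\beta$ of $(\x_1,\dots,\x_k)$ with values in $[(1+K)^{-1},1]$. Put $B^+=B+\log(1+K)$, which does not depend on $k$, $u$ or $s$.

Iterate the map $B\mapsto B^+$ from $B=0$, for $\lceil C_0/\delta\rceil$ steps. The function $\mathfrak m_k$ is nonincreasing with values in $[0,C_0]$. So for each $k$, some $B$ in this fixed finite list satisfies $\mathfrak m_k(B)\leqslant\mathfrak m_k(B^+)+\delta$. We take this $B$, and we take $u$ as above such that
\begin{equation}\label{eq:near}
\F(u)\leqslant\mathfrak m_k(B^+)+2\delta .
\end{equation}

\emph{The function $\beta$ is nearly constant.} Let $\beta_0=sg(s)$, so that $(\beta_0/s)^\alpha=1-\beta_0$. Consider the convex functional of bounded functions
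\[
\mathcal G(b)=\widehat\F(u_s+b)+\E[e^b-b].
\]
Its gradient at $b=\log\beta$ is $\beta\langle\z,\Pi\z\rangle+\beta-1$, which tends to zero in $L^1$ by \eqref{eq:dys2}. By convexity, Lemma \ref{lem:trunc} and Proposition \ref{prop:scale},
\begin{equation}\label{eq:up}
\mathcal G(\log\beta)\leqslant\mathcal G(\log\beta_0)+o(1)\leqslant\tfrac1\alpha(\beta_0/s)^\alpha+\beta_0-\log\beta_0+o(1).
\end{equation}

Let $\bar b=\E\log\beta\leqslant0$. The function $u+\log\beta-\bar b$ is centered and bounded by $B^+$, and $u_s+\log\beta\leqslant B'$. By Lemma \ref{lem:trunc}, Proposition \ref{prop:scale} and \eqref{eq:near},
\begin{align*}
\widehat\F(u_s+\log\beta)&\geqslant s^{-\alpha}e^{\alpha(c+\bar b)}\big(\F(u)-2\delta\big)-\delta-o(1)\\
&\geqslant\tfrac1\alpha s^{-\alpha}e^{\alpha\bar b}-C_{s_0}\delta-o(1)\\
&\geqslant\tfrac1\alpha(\beta_0/s)^\alpha+(1-\beta_0)(\bar b-\log\beta_0)-C_{s_0}\delta-o(1).
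\end{align*}
The last step is the convexity of the exponential. Comparing with \eqref{eq:up} and using $\log r\leqslant2(\sqrt r-1)$, we obtain
\[
\E\big(\sqrt\beta-\sqrt{\beta_0}\big)^2\leqslant\E\Big[\beta-\beta_0-\beta_0\log\frac\beta{\beta_0}\Big]\leqslant C_{s_0}\delta+o(1).
\]

\emph{Conclusion.} We have $(1+\Gamma_{u_s})^{-1}=s(s+\Gamma_{u+c})^{-1}$. By \eqref{eq:dys1}, Lemma \ref{lem:trunc} and the last display,
\[
\sup_{1/s_0\leqslant s\leqslant s_0}\E\big|((s+\Gamma_{u+c})^{-1})_{11}-g(s)\big|\leqslant C_{s_0}\sqrt\delta+o(1).
\]
The function $u+c$ is bounded by a constant depending only on $\delta$ and $s_0$. Let $s_0\to\infty$ and $\delta\to0$ with $k$, with $C_{s_0}\sqrt\delta\to0$. Do so slowly enough that the $o(1)$ term still vanishes and that this constant stays below $B_k$ for large $k$.

Set $u_k=u+c$, and $u_k=0$ for the finitely many remaining $k$. Then $M'=\Gamma_{u_k}$, and $((s+M')^{-1})_{11}\to g(s)$ in $L^1$ for every $s>0$. By exchangeability and \eqref{eq:conc}, almost surely $\frac1n\Tr(s+M')^{-1}\to g(s)$ for all rational $s>0$. This gives the weak convergence to $\nu_\alpha$.
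\end{proof}

\end{document}
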